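\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The Computational Cost of Instance-Optimal Estimation\\ under Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial perturbation model, every sample from an $n$-dimensional Gaussian is moved by at most $\delta$ in a given norm. Awasthi, Chen and Vijayaraghavan proved nearly instance-optimal bounds in this model for estimating a sparse principal subspace, when the norm is $\ell_q$ with $q>2$. We show that in every norm, a single estimate of the covariance is instance-optimal for all estimation tasks at once, up to logarithmic factors in $\delta$. We then determine, for every $\ell_q$ norm, the sample exponent at which such an estimate becomes efficiently computable.

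For $q\ge2$ the sample covariance already works. For $1<q<2$ it loses a polynomial factor. Here $O(n^{2/q})$ samples suffice with unbounded computation, and we give a polynomial time algorithm that uses $\wt O(n^{\lceil q^*/2\rceil})$ samples, where $q^*=q/(q-1)$. A statistical query lower bound matches this exponent for every $q$, and applies already to principal subspace estimation. The exponent therefore jumps by one at each of $q=2,\frac43,\frac65,\frac87,\dots$, and at $q=1$ the complexity is quasi-polynomial. The algorithm is one convex program over linear maps that mix the samples. The lower bound uses BCH codes to make sparse perturbations imitate Gaussian noise.
\end{abstract}

\section{Introduction}

Most of algorithmic robust statistics concerns outliers: a small fraction of the data is replaced and the rest is left alone. Quantization, sensor bias and data poisoning cause a different kind of error, in which every point moves a little. Awasthi, Chen and Vijayaraghavan~\cite{ACV} studied principal subspace estimation under such errors, measured in $\ell_q$ with $q>2$. Their bounds depend on the $q\to2$ norm of the projector onto the subspace, and are nearly tight instance by instance when the eigengap is large.

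Their result suggests two questions. Is there an estimator that is instance-optimal whatever the task, the prior knowledge and the norm? If so, can it be computed? We answer the first question for every norm, and the second for every $\ell_q$ norm, with hardness proved in the statistical query (SQ) model. The second answer changes infinitely often as $q$ decreases from $2$ to $1$. This is the range of sparse attacks, where the adversary moves a point furthest by spending its budget on a few coordinates.

\paragraph{Adversarial Perturbation model.}
Fix a norm $\norm{\cdot}$ on $\R^n$ and a budget $\delta>0$.
\begin{enumerate}
\item The columns $A_1,\dots,A_m$ of $A\in\R^{n\times m}$ are independent draws from $\calN(0,\Sigma)$, with $\Sigma\succeq0$ unknown.
\item After seeing $A$, an adversary hands us a matrix $\wt A$ with $\norm{\wt A_j-A_j}\le\delta$ for all $j$.
\end{enumerate}
A nonzero mean can be removed by taking differences of pairs of samples. Our upper bounds also hold in the \emph{averaged model}, which requires only $\frac1m\sum_j\norm{\wt A_j-A_j}^2\le\delta^2$. We write $S=\frac1mAA^\top$ for the clean sample covariance.

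\paragraph{The coupling distance $\Delta$.}
One simple attack turns one Gaussian into another by a linear map plus Gaussian noise. Its cost is the metric
\[
\Delta(\Sigma,\Sigma')=\min\Big\{\big(\E\norm{x-x'}^2\big)^{1/2}:\ (x,x')\text{ jointly Gaussian},\ x\sim\calN(0,\Sigma),\ x'\sim\calN(0,\Sigma')\Big\}.
\]
For the Euclidean norm this is the Bures--Wasserstein distance~\cite{OP}. We say that an estimator $\wh\Sigma$ has \emph{ratio} $\alpha$ if, for every $\Sigma$, every $\delta$ and every adversary, with probability at least $0.99$,
\[
\Delta(\wh\Sigma,S)\le\alpha\delta .
\]
Such an estimator recovers the sufficient statistic $S$ up to an error that the simple attack could have caused with $\alpha$ times the budget. Theorem~\ref{thm:opt} shows that this implies instance-optimality for every task.

\paragraph{Warm up: the sample covariance.}
\begin{proposition}\label{prop:warm}
For $\ell_q$ perturbations with $q\ge2$, the estimator $\frac1m\wt A\wt A^\top$ has ratio $O(\sqrt{\min\{q,\log n\}})$ for every $m$. For $q<2$ its ratio is $\Omega(n^{1/q-1/2})$ for arbitrarily large $m$.
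\end{proposition}
The first part is proved in Section~\ref{sec:prelim}. For the second, take $\Sigma=0$ and let the adversary output each of $\delta e_1,\dots,\delta e_n$ equally often. The estimate is $\delta^2I/n$, whose distance from $S=0$ is of order $\delta n^{1/q-1/2}$. So below $q=2$, a good estimator must notice which part of the variance is not Gaussian.

\subsection{Our Results}

Throughout, $1/q+1/q^*=1$. A norm is \emph{unconditional} if it is unchanged by flipping the signs of coordinates.

\begin{theorem}[Algorithm]\label{thm:alg}
Let $k\ge1$ be an integer and let $m\ge Ck(n+\log m)^k\log n$. For $\ell_q$ perturbations with $1\le q\le2$, Algorithm~\ref{alg} runs in time $m^{O(k)}$ and has ratio
\[
12\sqrt k\cdot n^{\max\{0,\ \frac1{2k}-\frac1{q^*}\}}.
\]
For any unconditional norm, given by an evaluation oracle, it has ratio $O(\sqrt{k\log n}\cdot n^{1/2k})$.
\end{theorem}

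For fixed $q>1$, the choice $k=\lceil q^*/2\rceil$ gives a constant ratio in polynomial time from $O(n^k\log n)$ samples. For $q=1$, the choice $k=\lceil\log n\rceil$ gives ratio $O(\sqrt{\log n})$ in quasi-polynomial time. Nothing is assumed about the sparsity, eigengaps or conditioning of $\Sigma$. Far fewer samples suffice if running time is ignored.

\begin{theorem}[Statistical upper bound]\label{thm:stat}
For every norm on $\R^n$ there is an estimator with ratio $O(\log n)$ when $m\ge Cn^2$. For $\ell_q$ with $1<q\le2$ there is one with ratio $O(\sqrt{q^*})$ when $m\ge Cn^{2/q}$.
\end{theorem}

A \emph{task} consists of a closed set $\calF$ of covariance matrices known to contain $\Sigma$, and a map $\theta$ from $\calF$ to a metric space. Principal subspaces, eigenvalues, regression coefficients and precision matrices are examples of $\theta$. Define
\[
\omega(\Sigma,t)=\sup\big\{\mathrm{dist}(\theta(\Sigma),\theta(\Sigma')):\ \Sigma'\in\calF,\ \Delta(\Sigma,\Sigma')\le t\big\}.
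\]

\begin{theorem}[Instance-optimality]\label{thm:opt}
Fix any norm, any task and any $\Sigma\in\calF$.
\begin{enumerate}
\item Let $\wh\Sigma$ have ratio $\alpha$, let $m\ge n$, and let $\check\Sigma$ be a $\Delta$-nearest point to $\wh\Sigma$ in $\calF$. With probability at least $0.98$,
\[
\mathrm{dist}(\theta(\check\Sigma),\theta(\Sigma))\le\omega\Big(\Sigma,\ 2\alpha\delta+C\sqrt{\tfrac nm\,\E\norm{A_1}^2}\Big).
\]
\item Let $t=\delta/(1+2\sqrt{\log m})$, or $t=\delta/2$ in the averaged model. For every $w<\omega(\Sigma,t)$ there is $\Sigma'\in\calF$ with $\Delta(\Sigma,\Sigma')\le t$ such that every estimator can be made to err by at least $w/2$, with probability at least $\frac12-\frac1{2m}$, at one of $\Sigma,\Sigma'$.
\end{enumerate}
\end{theorem}

This is the two-point sense of instance-optimality used in~\cite{ACV}. In the averaged model with fixed $1<q<\infty$ and large $m$, the two bounds differ only by constant factors in the error and in $\delta$.

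Our main lower bound shows that the exponent $\lceil q^*/2\rceil$ cannot be improved by SQ algorithms. The oracle $\mathrm{VSTAT}(M)$ reports expectations with the accuracy that $M$ samples would give (see Section~\ref{sec:prelim}).

\begin{theorem}[Computational lower bound]\label{thm:sq}
Fix $1\le q<2$, an integer $k$ with $2\le k\le\lceil q^*/2\rceil$, and $\eta>0$. There is $c>0$ such that the following holds when $n$ is a large power of two. There are a budget $\delta$, a rank $r$, and a finite family $\calF$ of covariance matrices with condition number at most $n^\eta$ and eigenvalues $\lambda_r=2\lambda_{r+1}$, such that under $\ell_q$ perturbations:
\begin{enumerate}
\item $O(n^{2/q})$ samples suffice to identify $\Sigma\in\calF$ exactly with probability $0.98$, even against budget $n^c\delta$.
\item Against budget $\delta$, with $\Sigma$ uniform in $\calF$, an algorithm making at most $\exp(n^c)$ queries to $\mathrm{VSTAT}(n^{k-\eta})$ has probability $o(1)$ of finding the top-$r$ projector to within $1/3$ in spectral norm. It also has probability $o(1)$ of achieving ratio $n^c$.
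\end{enumerate}
For $q=1$, moreover, $\exp(n^{\Omega(1)})$ queries are needed to achieve ratio $n^{1/(20k)}$ with $\mathrm{VSTAT}(n^k)$, for each fixed $k\ge1$. As many are needed to achieve any fixed polylogarithmic ratio with $\mathrm{VSTAT}(n^{o(\log n/\log\log n)})$.
\end{theorem}

The table summarizes the sample sizes for a polylogarithmic ratio. For $q<2$, the exponents in the last column are attained by Algorithm~\ref{alg} and are necessary in the SQ model.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Norm $\ell_q$ & Sufficient with unbounded time & Efficient algorithms\\ \hline
$2\le q\le\infty$ & any $m$ & any $m$\\
$4/3\le q<2$ & $n^{2/q}$ & $n^2$\\
$6/5\le q<4/3$ & $n^{2/q}$ & $n^3$\\
$\frac{2k}{2k-1}\le q<\frac{2k-2}{2k-3}$ & $n^{2/q}$ & $n^k$\\
$q=1$ & $n^2$ & $n^{\wt\Theta(\log n)}$
\end{tabular}
\end{center}

\paragraph{Discussion of the characterization.}
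We explain how the rate of~\cite{ACV} arises from $\omega$. Let $\Pi,\Pi'$ be the top-$r$ projectors of $\Sigma,\Sigma'$, let $(x,x')$ attain $\Delta(\Sigma,\Sigma')$, and put $w(\Sigma)=(\E\norm{\Pi x}_*^2)^{1/2}$, where $\norm{\cdot}_*$ is the dual norm. By convexity,
$\iprod{\Sigma-\Sigma',\Pi}\le2\,\E\iprod{\Pi x,x-x'}\le2w(\Sigma)\Delta(\Sigma,\Sigma')$.
Add the same bound with the roles exchanged. Since $\iprod{\Sigma',\Pi'-\Pi}\ge0$ and $\iprod{\Sigma,\Pi-\Pi'}\ge\frac12(\lambda_r-\lambda_{r+1})\norm{\Pi-\Pi'}_F^2$ \cite[Claim 3.4]{ACV}, we get
\[
\norm{\Pi-\Pi'}_F^2\le\frac{4\,(w(\Sigma)+w(\Sigma'))\,\Delta(\Sigma,\Sigma')}{\lambda_r-\lambda_{r+1}}.
\]
If $\norm{\Pi}_{q\to2}\le\kappa$, then $w(\Sigma)\le\kappa\sqrt{r\lambda_1}$. On a class where $\kappa$ and $\lambda_1$ are bounded, this gives their asymptotic rate $\kappa\delta\sqrt{r\lambda_1}/(\lambda_r-\lambda_{r+1})$ up to the factor $\alpha$. Their instance-wise lower bound misses the dependence on the eigengap, whereas the two sides of Theorem~\ref{thm:opt} involve the same function $\omega$ for every spectrum.

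Our results have some limits. The cost of passing from $\wh\Sigma$ to $\check\Sigma$ depends on $\calF$; it is zero when there is no prior constraint. We do not improve the sample complexity of sparse PCA for $m\ll n$. The hard instances have $r$ close to $n$. Finally, for $\ell_1$ with $\wt O(n^k)$ samples we find the efficient ratio to be $n^{\Theta(1/k)}$, but we do not determine the constant in this exponent.

\paragraph{Comparison to Prior Work and Related Work.}
The closest works are~\cite{ACV} and its predecessor~\cite{ACCV}. Both relax the search for a projector on $\R^n$ with small $q\to2$ norm, which exists only if the principal subspace is sparse. We borrow this idea and apply it on the other side of the data matrix, to a projector on $\R^m$. There a suitable projector exists for every $\Sigma$, because the data are Gaussian.

Chao and Dobriban~\cite{CD} show that the sample mean and least squares are minimax, or nearly so, under Wasserstein perturbations in $\ell_q$ norms. They suggest that classical estimators may be nearly optimally robust in such models. For the covariance, Proposition~\ref{prop:warm} confirms this exactly when $q\ge2$. Pittas and Pensia~\cite{PP} ask whether local corruptions create new information--computation gaps, and find none for the Euclidean problems they study. The one earlier gap we know of that is caused by norm-bounded training perturbations is due to d'Orsi, Kothari, Novikov and Steurer~\cite{dKNS}. It concerns sparse PCA under $\ell_\infty$ perturbations with fewer samples than dimensions. The gap in Theorem~\ref{thm:sq} persists for arbitrarily large polynomial sample sizes as $q\to1$. Appendix~\ref{app:related} lists further work and the sources of our tools.

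\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $g$ denotes a standard Gaussian vector.

\paragraph{Norms.}
An unadorned $\norm{\cdot}$ is the perturbation norm, and $\norm{T}_{a\to b}$ is the operator norm from $\ell_a$ to $\ell_b$. For a matrix $B$ with columns $B_j\in\R^n$ and rows $B^1,\dots,B^n$, put
\[
\ell(B)=\big(\E\norm{Bg}^2\big)^{1/2},\qquad
|B|=\Big(\sum_j\norm{B_j}^2\Big)^{1/2},\qquad
[B]=\big\lVert(\norm{B^1}_2,\dots,\norm{B^n}_2)\big\rVert .
\]
We write $\ell_*$ for the analogue of $\ell$ in the dual norm. We use $[\cdot]$ only for unconditional norms. These and their duals are monotone in the absolute values of the coordinates, so $[\cdot]$ is then a norm.

\begin{fact}\label{fact:ell}
\begin{enumerate}
\item[(a)] $\ell(BU)\le\ell(B)\norm{U}_{2\to2}$.
\item[(b)] $\Pr[\norm{Bg}>(1+t)\ell(B)]\le e^{-t^2/2}$.
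\item[(c)] $\Delta$ is a metric, and $\Delta(FF^\top,F'F'^\top)\le\ell(F-F')$.
\item[(d)] For unconditional norms, $\ell(B)\le C\sqrt{\log n}\,[B]$. For $\ell_q$, we have $\ell(B)\le[B]$ if $q\le2$, and $\ell(B)\le\sqrt q\,[B]$ if $q\ge2$.
\end{enumerate}
\end{fact}
\begin{proof}
If $\norm U_{2\to2}\le1$, then $Ug$ plus a suitable independent centered Gaussian is standard, so (a) follows from Jensen's inequality. By (a), $g\mapsto\norm{Bg}$ is $\ell(B)$-Lipschitz, and (b) is Gaussian concentration. Gluing two Gaussian couplings, conditionally independently over a common marginal, gives a Gaussian triple. This proves the triangle inequality, and the pair $(Fg,F'g)$ gives the rest of (c). The three bounds in (d) follow, respectively, from $\norm{Bg}\le[B]\max_i|B^ig|/\norm{B^i}_2$, from the triangle inequality in $L_{2/q}$, and from $\E|g_1|^q\le q^{q/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm} for $q\ge2$]
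Let $Z=(\wt A-A)/\sqrt m$. By (c) and (d), the error is at most $\ell(Z)\le C\sqrt{\min\{q,\log n\}}\,[Z]$. The triangle inequality in $\ell_{q/2}$ gives $[Z]\le|Z|\le\delta$.
\end{proof}

\paragraph{Gaussian matrices and Hermite polynomials.}
Write $A=\Sigma^{1/2}G$, where $G\in\R^{n\times m}$ has independent standard Gaussian columns $g_1,\dots,g_m$. For $m\ge n$, with probability at least $0.999$ all singular values of $G$ lie in $\sqrt m\pm C\sqrt n$ \cite[Section 4.6]{Ver}. For $m\ge C'n$ this implies
\begin{equation}\label{eq:sv}
GG^\top\succeq\tfrac m2I\qquad\text{and}\qquad S\approx\Sigma,
\end{equation}
where $S\approx\Sigma$ means $0.9\,\Sigma\preceq S\preceq1.1\,\Sigma$.

Let $h_\tau$ be the orthonormal Hermite polynomials on $\R^d$, indexed by multi-indices $\tau$. If $g,g'$ are $\rho$-correlated standard Gaussians, then $\E[h_\tau(g')\mid g]=\rho^{|\tau|}h_\tau(g)$. For $0<\rho<1$, Mehler's formula gives
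\begin{equation}\label{eq:mehler}
\sum_\tau\rho^{|\tau|}h_\tau(x)^2=(1-\rho^2)^{-d/2}\exp\Big(\frac{\rho\norm x_2^2}{1+\rho}\Big).
\end{equation}

\paragraph{Statistical queries.}
In our lower bound the adversary treats each sample independently, so the observed points are i.i.d. A query is a function $\psi:\R^n\to[0,1]$. If its mean under the observed law is $p$, then $\mathrm{VSTAT}(M)$ may return any value within $\max\{1/M,\sqrt{p(1-p)/M}\}$ of $p$~\cite{FGRVX}. Queries may be adaptive, and computation between them is free. An SQ algorithm has no clean sample, so we count it as achieving ratio $\alpha$ if $\Delta(\wh\Sigma,S)\le\alpha\delta$ for \emph{some} $S\approx\Sigma$. By~\eqref{eq:sv}, this is weaker than what our algorithm guarantees.

\section{Computational Upper Bound}\label{sec:upper}

Put $X=A/\sqrt m$, $Y=\wt A/\sqrt m$ and $Z=Y-X$, so that $S=XX^\top$ and $|Z|\le\delta$. Let
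\[
P=G^\top(GG^\top)^{-1}G\in\R^{m\times m}
\]
be the projector onto the row space of $G$. It fixes the clean data, since $XP=X$. We will also see that $\ell(ZP)$ is small for every admissible $Z$. If we knew $P$, we could output $YPY^\top$. The algorithm instead searches for any matrix $T$ that behaves like $P$ in these two respects.

The second property follows from a bound on $\norm T_{2\to2k}$, which we enforce through its sum-of-squares relaxation. Call a linear functional $\wt\E$ on forms of degree $2k$ in $u\in\R^m$ \emph{admissible} if $\wt\E\norm u_2^{2k}\le1$ and $\wt\E f^2\ge0$ for all forms $f$ of degree $k$. Define
\[
\nu(T)=\max_{\wt\E\text{ admissible}}\Big(\wt\E\sum_{j=1}^m(Tu)_j^{2k}\Big)^{1/2k}.
\]
Evaluation at a unit vector is admissible, so $\norm T_{2\to2k}\le\nu(T)$.

For $\ell_q$ with $q\le2$, set $c_0=1$ and $\beta=n^{\max\{0,1/2k-1/q^*\}}$. For a general unconditional norm, set $c_0=C\sqrt{\log n}$ and $\beta=n^{1/2k}$. In both cases let $\bar\ell=c_0[\cdot]$, so that $\ell\le\bar\ell$, and let $b=2\sqrt k\,c_0\beta$. The program has variables $T\in\R^{m\times m}$ and $W\in\R^{n\times m}$:
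\begin{align}
\min\quad&\Psi(T,W):=\bar\ell(Y-YT-W)+b\,|W|\label{eq:prog}\\
\text{subject to}\quad&\norm T_{2\to2}\le1,\qquad \nu(T)\le2\sqrt k\,m^{\frac1{2k}-\frac12}.\label{eq:cons}
\end{align}
It is convex and can be solved in time $m^{O(k)}$ (Appendix~\ref{app:solve}). The budget $\delta$ is used only to set the numerical precision.

\begin{algorithm}[H]
\caption{Covariance estimation by mixing samples}\label{alg}
\begin{algorithmic}[1]
\Function{MixedCovariance}{data $\wt A\in\R^{n\times m}$, norm $\norm{\cdot}$, degree $k$, budget $\delta$}
\State Set $Y=\wt A/\sqrt m$.
\State Find $(T,W)$ satisfying \eqref{eq:cons} whose value \eqref{eq:prog} is within $b\delta$ of the optimum.
\State Output $\wh\Sigma=(YT)(YT)^\top$.
\EndFunction
\end{algorithmic}
\end{algorithm}

The analysis has three steps. The first two show that feasible matrices shrink perturbations and that $P$ is feasible. Their proofs are in Appendix~\ref{app:upper}.

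\begin{lemma}\label{lem:shrink}
If $T$ satisfies \eqref{eq:cons}, then $\bar\ell(WT)\le b|W|$ for all $W\in\R^{n\times m}$.
\end{lemma}

\begin{lemma}\label{lem:feas}
If $m\ge Ck(n+\log m)^k\log n$, then $P$ satisfies \eqref{eq:cons} with probability at least $0.99$.
\end{lemma}

The third step is the main one. The solution $T$ need not be close to $P$, and the program gives no direct bound on $\ell(YT-X)$. It controls only the part of $X(I-T)$ that lies in the row space of $G$. The next lemma shows that this is enough, by constructing a different coupling.

\begin{lemma}\label{lem:sandwich}
Let $F,R,H$ be $n\times n$ matrices with $RR^\top\preceq H\preceq I$. In every norm,
\[
\Delta(FF^\top,FHF^\top)\le\ell\big(F(I-R)\big).
\]
\end{lemma}
\begin{proof}
Let $Q=\sum_{t\ge0}R^t(I-H)(R^\top)^t$. The terms are positive semidefinite. Since $I-H\preceq I-RR^\top$, every partial sum is dominated by a telescoping sum, which is at most $I$. So the series converges, $0\preceq Q\preceq I$, and $Q-RQR^\top=I-H$.

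Take independent $x\sim\calN(0,I-Q)$ and $y\sim\calN(0,Q)$. Then $x+y$ has covariance $I$, and $x+Ry$ has covariance $I-Q+RQR^\top=H$. The coupling $(F(x+y),F(x+Ry))$ has cost $\ell(F(I-R)Q^{1/2})$, which is at most $\ell(F(I-R))$ by Fact~\ref{fact:ell}(a).
\end{proof}

This yields a deterministic guarantee. We state it for all norms, because it also proves Theorem~\ref{thm:stat}.

\begin{proposition}\label{prop:det}
Fix any norm on $\R^n$, any matrix norm $\bar\ell\ge\ell$ and any $b>0$. Let $\calT$ be a set of matrices $T$ with $\norm T_{2\to2}\le1$ and $\bar\ell(WT)\le b|W|$ for all $W$. Suppose that $P\in\calT$. Then $\Psi(P,Z)\le2b\delta$, and for all $T\in\calT$ and all $W$,
\[
\Delta(YTT^\top Y^\top,S)\le\Psi(T,W)+3b\delta .
\]
\end{proposition}
\begin{proof}
Since $Y-YP-Z=-ZP$, we have $\Psi(P,Z)=\bar\ell(ZP)+b|Z|\le2b\delta$.

Now fix $T$ and $W$, and let $L=Y-YT-W$. Then $X(I-T)=L+(W-Z)+ZT$. Multiply on the right by $P$. Apply Fact~\ref{fact:ell}(a) to the first and last terms, and use $P\in\calT$ for the middle term:
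\begin{equation}\label{eq:proj}
\ell\big(X(I-T)P\big)\le\ell(L)+b|W-Z|+\ell(ZT)\le\Psi(T,W)+2b\delta .
\end{equation}
Write $P=UU^\top$, where $U\in\R^{m\times n}$ has orthonormal columns, and set
\[
F=XU,\qquad R=U^\top TU,\qquad H=U^\top TT^\top U .
\]
Then $RR^\top=U^\top TPT^\top U\preceq H\preceq I$. Because $XP=X$, we have $FF^\top=S$, $FHF^\top=XTT^\top X^\top$ and $F(I-R)=X(I-T)U$. Lemma~\ref{lem:sandwich} therefore bounds $\Delta(S,XTT^\top X^\top)$ by the left side of~\eqref{eq:proj}. Finally, $\Delta(XTT^\top X^\top,YTT^\top Y^\top)\le\ell(ZT)\le b\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemmas~\ref{lem:shrink} and~\ref{lem:feas}, with probability $0.99$ Proposition~\ref{prop:det} applies to the set defined by~\eqref{eq:cons}. The optimum is at most $2b\delta$, so the computed pair has $\Psi(T,W)\le3b\delta$. Hence $\Delta(\wh\Sigma,S)\le6b\delta=12\sqrt k\,c_0\beta\,\delta$.
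\end{proof}

\section{Statistical Lower Bound and Instance-Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For part 1, a nearest point exists because closed $\Delta$-balls are compact. The singular value bound and Fact~\ref{fact:ell} give
\[
\Delta(S,\Sigma)\le\ell\Big(\Sigma^{1/2}\big((GG^\top/m)^{1/2}-I\big)\Big)\le C\sqrt{n/m}\;\ell(\Sigma^{1/2}).
\]
Since $\Sigma\in\calF$, we have $\Delta(\check\Sigma,\Sigma)\le2\Delta(\wh\Sigma,\Sigma)\le2\alpha\delta+2\Delta(S,\Sigma)$. Now apply the definition of $\omega$.

For part 2, choose $\Sigma'\in\calF$ with $\Delta(\Sigma,\Sigma')\le t$ and $\mathrm{dist}(\theta(\Sigma),\theta(\Sigma'))\ge w$. Draw $m$ independent pairs $(A_j,A_j')$ from the optimal Gaussian coupling. By Fact~\ref{fact:ell}(b) and a union bound, $\max_j\norm{A_j-A'_j}\le t(1+2\sqrt{\log m})$ except with probability $1/m$. For the averaged model, $|A-A'|$ is a $t$-Lipschitz function of a standard Gaussian vector, with mean at most $t\sqrt m$. So it exceeds $2t\sqrt m$ with probability at most $e^{-m/2}\le1/m$.

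At $\Sigma$, the adversary draws $A'$ given $A$, and outputs it whenever the budget allows. At $\Sigma'$, it does nothing. The two observed laws are within $1/m$ in total variation, and no answer is at distance less than $w/2$ from both targets.
\end{proof}

Part 1 contains a sampling term that may be loose for a particular task. The next statement shows that even at a finite sample size, little is lost by keeping only $\wh\Sigma$.

\begin{proposition}
Let $m\ge2n$ and let $\wh\Sigma$ have ratio $\alpha$. Put $\wh A=\sqrt m\,\wh\Sigma^{1/2}O$, where $O$ is a uniformly random $n\times m$ matrix with orthonormal rows. Then $\wh A$ can be coupled with $m$ i.i.d.\ samples from $\calN(0,\Sigma)$ so that, with probability $0.99-O(1/m)$, it is a perturbation of them with budget $C\alpha\delta\sqrt{\log m}$.
\end{proposition}
\begin{proof}
Condition on $(S,\wh\Sigma)$. Their optimal coupling has dimension $2n\le m$, so there are $F,F'\in\R^{n\times m}$ with $FF^\top=S$, $F'F'^\top=\wh\Sigma$ and $\ell(F-F')=\Delta(S,\wh\Sigma)$. Let $O'$ be a uniformly random $m\times m$ orthogonal matrix. By rotation invariance, $\sqrt mFO'$ has the law of $A$, and $\sqrt mF'O'$ has the law of $\wh A$. Each column of $O'$ is distributed as $g/\norm g_2$, and $\norm g_2\ge\sqrt m/2$ except with probability $e^{-cm}$. Fact~\ref{fact:ell}(b) and a union bound finish the proof.
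\end{proof}

Thus any procedure that succeeds at $\Sigma$ against budget $C\alpha\delta\sqrt{\log m}$ can be simulated from $\wh\Sigma$ alone, with the same number of samples.

\section{Computational Lower Bound}\label{sec:lower}

The hard covariance has too little variance on a hidden $d$-dimensional subspace. The adversary restores that variance with noise that agrees with a Gaussian on all moments of degree less than $2k$. True Gaussian noise on this subspace is dense, and hence expensive in $\ell_q$. We arrange that the imitation is the Fourier transform of a vector with small $\ell_1$ norm. The saving is a factor of about $d^{1/2-(k-1)/q^*}$, which grows with $d$ exactly when $k\le\lceil q^*/2\rceil$.

\paragraph{Construction.}
Let $n$ and $d\ge2$ be powers of two, let $k\ge2$, and let $u\ge12k(d+\log n)$. Set
\[
D=2d^{k-1},\quad N=\frac nD,\quad s=\lceil(k+2)\log_2n\rceil,\quad\sigma=2kDs,\quad\gamma=3\Big(\frac{64k^2d^2u}N\Big)^k .
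\]
We assume $\gamma\le1/128$. This implies $\rho:=2\sqrt{u/N}\le1/(4kd)$.

In this section and Appendix~\ref{app:lower}, $X$ and $Y$ denote single samples, arranged as $N\times D$ matrices. Their columns are indexed by $\mathbb G=\F_2\times\F_d^{\,k-1}$, viewed as $\F_2^{\log_2D}$. For $a\in\mathbb G$, put $\chi_a(z)=(-1)^{\iprod{a,z}}$ and
\[
\wh X_a=\sum_{z\in\mathbb G}\chi_a(z)X_z\in\R^N .
\]
The map $X\mapsto\wh X/\sqrt D$ is orthogonal. We single out the $d$ frequencies
\[
\calA=\{(1,y,y^3,\dots,y^{2k-3}):y\in\F_d\}.
\]
Any $2k-1$ or fewer of them are linearly independent over $\F_2$. Indeed, a dependency on a set $J\subseteq\F_d$ gives $\sum_{y\in J}y^i=0$ for $i=0$ and for odd $i\le2k-3$. By squaring, this holds for all $0\le i\le2k-2$. For $1\le|J|\le2k-1$, that contradicts the invertibility of Vandermonde matrices.

Choose $\calV\subseteq\{\pm N^{-1/2}\}^N$ of size $\lfloor e^u\rfloor$ with $|\iprod{v,v'}|\le\rho$ for all distinct $v,v'$. Such a set exists because, by Hoeffding's inequality, a random pair fails with probability at most $2e^{-2u}$. For $v\in\calV$, let $\Sigma_v$ be the covariance under which the vectors $\wh X_a$ are independent, with
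\[
\wh X_a\sim\calN(0,I-\tfrac12vv^\top)\quad(a\in\calA),\qquad\qquad\wh X_a\sim\calN(0,\sigma^2I)\quad(a\notin\calA).
\]
Its eigenvalues are $\sigma^2/D$, $1/D$ and $1/(2D)$, the last with multiplicity $d$. So its condition number is $2\sigma^2$, and $\lambda_r=2\lambda_{r+1}$ for $r=n-d$. The top-$r$ projectors satisfy
\begin{equation}\label{eq:far}
\norm{\Pi_v-\Pi_{v'}}_{2\to2}=\sqrt{1-\iprod{v,v'}^2}>2/3\qquad(v\ne v').
\end{equation}

We now define the noise. The $k$-point Gauss--Hermite quadrature rule is a symmetric distribution on $[-2\sqrt k,2\sqrt k]$ whose first $2k-1$ moments agree with those of $\calN(0,1)$. Let $\phi$ be its quantile function, a nondecreasing step function on $[0,1]$ with $k$ values. Draw $z_1,z_2,\ldots\in\mathbb G$ and a sign $\varepsilon$, uniformly and independently. Let $U_a\in[0,1]$ have binary digits $\iprod{a,z_1},\iprod{a,z_2},\dots$, and put
\[
\xi_a=\varepsilon\,\phi(U_a)\qquad(a\in\calA).
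\]
By the linear independence above, the $\xi_a$ are $(2k-1)$-wise independent, and each has the quadrature distribution. Let $P_v$ be the law obtained from an independent $X\sim\calN(0,\Sigma_v)$ by adding $\xi_av/\sqrt2$ to $\wh X_a$ for each $a\in\calA$. Finally, set
\[
\delta=6s\sqrt k\,N^{1/q-1/2},\qquad\Gamma=\frac{c\,d^{1/2-(k-1)/q^*}}{(k\log n)^{3/2}} .
\]

The following three lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}[The attack is cheap]\label{lem:cheap}
For each $v$ there is an adversary with $\ell_q$ budget $\delta$, acting independently on each sample, that turns $\calN(0,\Sigma_v)$ into a law $\wt P_v$ within total variation distance $\gamma$ of $P_v$.
\end{lemma}

\begin{lemma}[The instances are far apart]\label{lem:sep}
If $v\ne v'$, $S\approx\Sigma_v$ and $S'\approx\Sigma_{v'}$, then $\Delta(S,S')\ge\Gamma\delta$.
\end{lemma}

\begin{lemma}[The direction is hidden]\label{lem:hidden}
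Let $v$ be uniform in $\calV$. There is a valid $\mathrm{VSTAT}(1/(128\gamma))$ oracle for $\wt P_v$ against which any algorithm making at most $e^{u/2}$ queries outputs $v$ with probability $O(e^{-u/4})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Take $\calF=\{\Sigma_v:v\in\calV\}$. By Lemma~\ref{lem:sep}, a matrix at $\Delta$-distance less than $\Gamma\delta/2$ from some $S\approx\Sigma_v$ determines $v$. By~\eqref{eq:far}, so does a matrix within $1/3$ of $\Pi_v$. Lemma~\ref{lem:hidden} therefore applies to both goals, and it remains to choose the parameters.

We may assume $\eta<1$. Take $d=\Theta(n^{\eta/(2k(k+2))})$ and $u=24kd$. Then
\[
1/\gamma=\Theta_k\big((n/d^{k+2})^k\big)=\Theta_k(n^{k-\eta/2}),\qquad2\sigma^2=O_k(d^{2k-2}\log^2n)\le n^\eta .
\]
Since $k-1<q^*/2$, a small enough $c=c(q,k,\eta)>0$ gives $\Gamma\ge n^{2c}$ and $u/2\ge n^c$. This proves part 2. For part 1, Theorem~\ref{thm:stat} gives $\Delta(\wh\Sigma,S)\le O(\log n)\,n^c\delta<\Gamma\delta/2$, and $S\approx\Sigma_v$ by~\eqref{eq:sv}. So $\wh\Sigma$ determines $v$.

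Now let $q=1$. For the first additional claim, run the construction with $2k$ in place of $k$, with $d=\Theta(n^{1/(4k+5)})$ and $u=48kd$. Then $1/\gamma=\Theta_k(n^{k(4k+6)/(4k+5)})\gg n^k$ and $\Gamma=n^{1/(8k+10)-o(1)}\gg n^{1/(20k)}$.

To rule out ratio $\log^an$, take $d=\Theta(\log^{2a+8}n)$, $k=\lfloor\log n/(4\log d)\rfloor$ and $u=n^{1/4}$. Then $D\le n^{1/4}$, so $1/(128\gamma)\ge n^{k/3}=n^{\Omega_a(\log n/\log\log n)}$. Also $\Gamma=\Omega(\log^{a+1}n)$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 1986.
\bibitem{ACCV} P.~Awasthi, V.~Chatziafratis, X.~Chen and A.~Vijayaraghavan. Adversarially robust low dimensional representations. \emph{COLT}, 2021. arXiv:1911.13268.
\bibitem{ACV} P.~Awasthi, X.~Chen and A.~Vijayaraghavan. Estimating principal components under adversarial perturbations. \emph{COLT}, 2020. arXiv:2006.00602.
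\bibitem{BBH} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.
\bibitem{BLPR} S.~Bubeck, Y.~T.~Lee, E.~Price and I.~Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem{CV} A.~Carpentier and N.~Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.
\bibitem{CD} P.~Chao and E.~Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
\bibitem{DHPT} I.~Diakonikolas, S.~Hopkins, A.~Pensia and S.~Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.
\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
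\bibitem{DL} D.~Donoho and R.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 1988.
\bibitem{dKNS} T.~d'Orsi, P.~Kothari, G.~Novikov and D.~Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. \emph{FOCS}, 2020. arXiv:2011.06585.
\bibitem{EV} E.~Elhamifar and R.~Vidal. Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. PAMI}, 2013.
\bibitem{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HWY} Y.~He, G.~Wang and Y.~Yang. Sparse principal component analysis with non-oblivious adversarial perturbations. arXiv:2411.05332.
\bibitem{HL} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
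\bibitem{KSS} P.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem{Kup} G.~Kuperberg. Numerical cubature using error-correcting codes. \emph{SIAM J. Numer. Anal.}, 2006.
\bibitem{LL} Z.~Liu and P.-L.~Loh. Robust W-GAN-based estimation under Wasserstein contamination. \emph{Information and Inference}, 2023.
\bibitem{NGS} S.~Nietert, Z.~Goldfeld and S.~Shafiee. Robust distribution learning with local and global adversarial corruptions. \emph{COLT}, 2024.
\bibitem{Nov} G.~Novikov. Sparse PCA beyond covariance thresholding. \emph{COLT}, 2023. arXiv:2302.10158.
\bibitem{OP} I.~Olkin and F.~Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 1982.
\bibitem{Pis} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
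\bibitem{PP} T.~Pittas and A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.
\bibitem{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZJS} B.~Zhu, J.~Jiao and J.~Steinhardt. Generalized resilience and robust statistics. \emph{Ann. Statist.}, 2022.
\end{thebibliography}}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Estimation under local perturbations.}
Sparse PCA under adversarial perturbations is studied further in~\cite{Nov,HWY}. Covariance estimation under Euclidean Wasserstein-1 contamination is treated in~\cite{ZJS,LL}, from the statistical side. Efficient algorithms for outliers combined with Euclidean or sliced local perturbations appear in~\cite{NGS,PP}. Describing robustness by a modulus of continuity, and attaining it by a minimum distance estimator, goes back to Donoho and Liu~\cite{DL}. Theorem~\ref{thm:opt} follows their scheme. What we add is that $\Delta$, which involves only Gaussian attacks, governs all attacks, together with the algorithm and the computational lower bound.

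\paragraph{Convex relaxations.}
Sum-of-squares certificates for $2\to p$ norms of random matrices are due to~\cite{BBH}. They are central to robust estimation in~\cite{HL,KSS} and were refined in~\cite{DHPT}. Lemma~\ref{lem:feas} is a certificate of this known kind, and we prove it for completeness. Programs that approximate a data matrix $Y$ by $YT$ are familiar from subspace clustering~\cite{EV}, with different constraints and aims.

\paragraph{Moment matching.}
Hiding a moment-matching distribution in a random direction, and using Gauss--Hermite quadrature for it, are ideas of~\cite{DKS}. They were applied to test-time robustness in~\cite{BLPR}. The passage from pairwise correlations to query lower bounds is from~\cite{FGRVX}. BCH codes give small spaces with bounded independence~\cite{ABI} and small cubature rules~\cite{Kup}. They have also been used to match moments in Gaussian mixtures; see the discussion in~\cite{CV}.

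\section{Solving the Convex Program}\label{app:solve}

For admissible $\wt\E$, the function $t\mapsto\wt\E\iprod{t,u}^{2k}$ is convex. Indeed, its second derivative in a direction $t'$ is $2k(2k-1)\,\wt\E\big(\iprod{t,u}^{k-1}\iprod{t',u}\big)^2\ge0$. Hence $\nu^{2k}$ is convex, even and homogeneous, and so $\nu$ is a norm. Since $\norm t_2^{2k}\norm u_2^{2k}-\iprod{t,u}^{2k}$ is a sum of squares, $\nu(T)\le\norm T_F$. Thus~\eqref{eq:cons} defines a symmetric convex body that lies between the Frobenius balls of radii $m^{-1/2}$ and $m^{1/2}$.

The value $\nu(T)^{2k}$ is the optimum of a semidefinite program of size $m^{O(k)}$. Its feasible set is bounded, and contains a ball of radius $m^{-O(k)}$ around half the uniform measure on the sphere. This gives a weak membership oracle for~\eqref{eq:cons}. Comparing with $(T,W)=(0,0)$, we may restrict to $|W|\le\bar\ell(Y)/b$. The ellipsoid method~\cite[Section 4.3]{GLS} then minimizes the convex function $\Psi$ to any accuracy, and scaling $T$ down slightly makes it exactly feasible. The time is $m^{O(k)}$ times a polynomial in the bit length of the data, of $\delta$, and of the numbers $\norm{e_i}$.

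\section{Proofs for the Computational Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
By duality there are unit vectors $u_1,\dots,u_n\in\R^m$ and a vector $w\ge0$ with $\norm w_*=1$ such that $[WT]=\sum_iw_i\,W^iTu_i$. Let $y_{ij}=(Tu_i)_j$, and let $x_j\in\R^n$ have entries $w_iy_{ij}$. By H\"older's inequality,
\[
[WT]=\sum_j\iprod{W_j,x_j}\le|W|\Big(\sum_j\norm{x_j}_*^2\Big)^{1/2}\le|W|\,m^{\frac12-\frac1{2k}}\Big(\sum_j\norm{x_j}_*^{2k}\Big)^{1/2k}.
\]
We claim that $\norm{x_j}_*^{2k}\le\sum_ia_iy_{ij}^{2k}$, for weights $a_i\ge0$ with $\sum_ia_i\le\beta^{2k}$. There are three cases.
\begin{itemize}
\item For $\ell_q$ with $q^*\le2k$, take $a_i=w_i^{q^*}$ and use Jensen's inequality.
\item For $\ell_q$ with $q^*>2k$, take $a_i=w_i^{2k}$, and use $\norm{x_j}_{q^*}\le\norm{x_j}_{2k}$ and $\norm w_{2k}\le n^{1/2k-1/q^*}$.
\item For a general unconditional norm, take $a_i=1$ and use $\norm{x_j}_*\le\max_i|y_{ij}|$.
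\end{itemize}
For each $i$ we have $\sum_jy_{ij}^{2k}\le\nu(T)^{2k}$. Hence $[WT]\le|W|\,m^{1/2-1/2k}\beta\,\nu(T)\le2\sqrt k\,\beta|W|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
Let $h(x)=(h_\tau(x))_{|\tau|\le k}$, a vector of dimension at most $(n+1)^k$ with $\E\,h(g)h(g)^\top=I$. Put $\bar n=n+\log m$. With probability $0.999$, all $j$ satisfy $\norm{g_j}_2^2\le C\bar n$. For such $g_j$, formula~\eqref{eq:mehler} with $\rho=1/\bar n$ gives $\norm{h(g_j)}_2^2\le C'\bar n^k$.

We use the matrix Chernoff bound~\cite[Theorem 1.1]{Tro}. It says that if $M_j$ are independent $p\times p$ matrices with $0\preceq M_j\preceq RI$ and $\sum_j\E M_j\preceq mI$, then $\sum_jM_j\preceq2mI$ except with probability $p(e/4)^{m/R}$. Apply it to $M_j=h(g_j)h(g_j)^\top\mathbf 1\{\norm{g_j}_2^2\le C\bar n\}$. By the assumption on $m$, with probability $0.99$ we have both~\eqref{eq:sv} and
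\[
\sum_jh(g_j)h(g_j)^\top\preceq2mI .
\]

Expand $\iprod{x,w}^k=\iprod{f(w),h(x)}$. The entries of $f(w)$ are forms of degree $k$ in $w$, and $\norm{f(w)}_2^2=\E\iprod{g,w}^{2k}=(2k-1)!!\,\norm w_2^{2k}$. Therefore
\[
2m\,(2k-1)!!\,\norm w_2^{2k}-\sum_j\iprod{g_j,w}^{2k}=f(w)^\top\Big(2mI-\sum_jh(g_j)h(g_j)^\top\Big)f(w)
\]
is a sum of squares. Substitute $w=(GG^\top)^{-1}Gu$, so that $\iprod{g_j,w}=(Pu)_j$. By~\eqref{eq:sv}, $\frac2m\norm u_2^2-\norm w_2^2$ is a positive semidefinite quadratic form in $u$. Factoring the difference of $k$th powers shows that $(2/m)^k\norm u_2^{2k}-\norm w_2^{2k}$ is also a sum of squares. Since $(2k-1)!!\le k^k$, we obtain
\[
\nu(P)^{2k}\le2m\,(2k/m)^k\le\big(2\sqrt k\,m^{1/2k-1/2}\big)^{2k}.\qedhere
\]
\end{proof}

\section{Proofs for the Computational Lower Bound}\label{app:lower}

\subsection{The Attack: Proof of Lemma~\ref{lem:cheap}}

We couple $X\sim\calN(0,\Sigma_v)$ with $Y\sim P_v$ so that $\norm{Y-X}_q\le\delta$, entrywise, except with probability $dk2^{-s}\le n^{-k}\le\gamma$. The adversary then draws $Y$ given $X$. It outputs $Y$ if the budget allows, and $X$ otherwise.

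Under both laws, the components of the columns orthogonal to $v$ have the same distribution and are independent of the components along $v$. We leave them unchanged. It remains to couple $x=X^\top v$ and $y=Y^\top v$ in $\R^{\mathbb G}$. Then $Y-X=v(y-x)^\top$ and $\norm v_q=N^{1/q-1/2}$, so it suffices to ensure $\norm{y-x}_1\le6s\sqrt k$. Listing the frequencies in $\calA$ first, the required laws are
\begin{equation}\label{eq:laws}
\wh x=\big(g/\sqrt2,\ \sigma g''\big),\qquad\wh y=\big((g+\xi)/\sqrt2,\ \sigma g'\big).
\end{equation}
Here $g,g',\xi$ are independent, $g'$ is standard Gaussian, and $g''$ must be a standard Gaussian independent of $g$.

\paragraph{Step 1: the noise is the transform of a short vector.}
For $e\in\{0,1\}^s$, let $\phi_s(e)$ be the value of $\phi$ at the binary fraction $0.e_1\dots e_s$, and expand
\[
\phi_s(e)=\sum_{J\subseteq[s]}c_J(-1)^{\sum_{j\in J}e_j}.
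\]
The function $\phi_s$ is a constant of size at most $2\sqrt k$, plus a nonnegative combination of threshold indicators with total weight at most $4\sqrt k$. Each threshold set is a disjoint union of at most $s$ dyadic intervals. Each such interval is a subcube, and the Fourier coefficients of its indicator have $\ell_1$ norm $1$. Hence $\sum_J|c_J|\le6s\sqrt k$.

Let $z_J=\sum_{j\in J}z_j$, and define $\zeta=\varepsilon\sum_Jc_J\mathbf 1_{z_J}\in\R^{\mathbb G}$, where $\mathbf 1_z$ is the coordinate vector at $z$. Then $\norm\zeta_1\le6s\sqrt k$, and for every $a\in\mathbb G$,
\[
\wh\zeta_a=\varepsilon\sum_Jc_J\chi_a(z_J)=\varepsilon\,\phi_s\big(\iprod{a,z_1},\dots,\iprod{a,z_s}\big).
\]
In particular $|\wh\zeta_a|\le2\sqrt k$. For $a\in\calA$, we have $\wh\zeta_a=\xi_a$ unless $U_a$ lies within $2^{-s}$ to the right of one of the $k-1$ jumps of $\phi$. So $\wh\zeta$ agrees with $\xi$ on $\calA$, except with probability $d(k-1)2^{-s}$.

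\paragraph{Step 2: the other frequencies are absorbed.}
Adding $\zeta/\sqrt2$ also disturbs the frequencies outside $\calA$, and we correct for this. Condition on $z_1,z_2,\dots$. Write the restriction of $\wh\zeta/(\sqrt2\sigma)$ to the complement of $\calA$ as $\varepsilon\mu w$, where the unit vector $w$ and the number $\mu\ge0$ are now fixed. We have $\mu\le\sqrt{2kD}/\sigma\le1/(2s)$.

The vector $g'-\varepsilon\mu w$ is standard Gaussian on $w^\perp$. Its coordinate $t$ along $w$ is independent of that part, and has distribution function
\[
F(t)=\tfrac12\big(\Phi(t-\mu)+\Phi(t+\mu)\big),
\]
where $\Phi$ is the standard normal distribution function. Set
\[
t'=\Phi^{-1}(F(t)),\qquad g''=g'-\varepsilon\mu w+(t'-t)w .
\]
Then $g''$ is exactly standard Gaussian and independent of $g$, so~\eqref{eq:laws} is a valid coupling.

Except with probability $e^{-(s-1)^2/2}\le2^{-s}$, we have $|\iprod{g',w}|\le s-1$. The interval $I=[t-\mu,t+\mu]$ then lies in $[-s,s]$, and it always contains $t'$. On $I$, the density $\Phi'$ varies by a factor of at most $\exp(2\mu s)\le3$. Taylor's theorem gives $|F(t)-\Phi(t)|\le\frac12\mu^2s\max_I\Phi'$. Therefore
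\[
\sigma|t'-t|\le\tfrac32\sigma\mu^2s\le3kDs/\sigma=\tfrac32 .
\]

When neither exceptional event occurs, $\wh y-\wh x=\wh\zeta/\sqrt2-\sigma(t'-t)(0,w)$. Every $f\in\R^{\mathbb G}$ satisfies $\norm f_1\le\sqrt D\norm f_2=\norm{\wh f}_2$. Hence $\norm{y-x}_1\le6s\sqrt{k/2}+\frac32\le6s\sqrt k$.\qed

\subsection{Separation: Proof of Lemma~\ref{lem:sep}}

Define $\Lambda_vX=(\iprod{v,\wh X_a})_{a\in\calA}\in\R^d$. Its covariance is $\frac12I$ under $\Sigma_v$, and $(1-\frac12\iprod{v,v'}^2)I$ under $\Sigma_{v'}$. Let $(X,X')$ attain $\Delta(S,S')$, and put $w=\Lambda_vX'$. Then $\E\norm{\Lambda_vX}_2^2\le0.55d$ and $\E\norm w_2^2\ge0.9\cdot\frac78d$. By convexity and H\"older's inequality,
\[
\frac d5\le\E\norm{\Lambda_vX'}_2^2-\E\norm{\Lambda_vX}_2^2\le2\,\E\iprod{\Lambda_v^\top w,X'-X}\le2\big(\E\norm{\Lambda_v^\top w}_{q^*}^2\big)^{1/2}\Delta(S,S').
\]
Column $z$ of $\Lambda_v^\top w$ is $v$ times $\sum_{a\in\calA}w_a\chi_a(z)$. Each of these $D$ sums is a centered Gaussian of variance at most $1.1d$. So their maximum absolute value has second moment $O(d\log n)$, and
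\[
\big(\E\norm{\Lambda_v^\top w}_{q^*}^2\big)^{1/2}\le C\norm v_{q^*}D^{1/q^*}\sqrt{d\log n}.
\]
We have $1/\norm v_{q^*}=N^{1/q-1/2}=\delta/(6s\sqrt k)$, $D^{1/q^*}\le2d^{(k-1)/q^*}$ and $s=O(k\log n)$. Substituting gives $\Delta(S,S')\ge\Gamma\delta$.\qed

\subsection{Query Complexity: Proof of Lemma~\ref{lem:hidden}}

Let $Q$ be the Gaussian defined like $\calN(0,\Sigma_v)$, but without the term $-\frac12vv^\top$. Under $Q$, the vector $\Lambda_vY$ is standard Gaussian. Under $P_v$, it has the law of $(g+\xi)/\sqrt2$. Under both, it is independent of the remaining components, which have the same law. So $L_v:=dP_v/dQ=f(\Lambda_vY)$, where $f$ is the density of $(g+\xi)/\sqrt2$ relative to $\calN(0,I_d)$.

\paragraph{Correlations.}
The density of $\calN(t/\sqrt2,\frac12)$ relative to $\calN(0,1)$ is at most $\sqrt2e^{t^2/2}$. This is at most $e^{3k}$ for $|t|\le2\sqrt k$. Hence $f\le e^{3kd}$, and
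\begin{equation}\label{eq:diag}
\E_Q(L_v-1)^2\le e^{3kd}.
\end{equation}
The Hermite coefficients of $f$ are $f_\tau=2^{-|\tau|/2}\,\E h_\tau(\xi)$. They vanish for $1\le|\tau|\le2k-1$, by bounded independence and the quadrature property. Put $\rho_0=1/(4kd)$. Since $\norm\xi_2^2\le4kd$, Jensen's inequality and~\eqref{eq:mehler} give
\[
\sum_\tau\rho_0^{|\tau|}f_\tau^2\le e\,(1-\rho_0^2)^{-d/2}\le3 .
\]
Under $Q$, the vectors $\Lambda_vY$ and $\Lambda_{v'}Y$ are $\iprod{v,v'}$-correlated. So for $v\ne v'$,
\begin{equation}\label{eq:off}
\big|\E_Q(L_v-1)(L_{v'}-1)\big|=\Big|\sum_{|\tau|\ge2k}\iprod{v,v'}^{|\tau|}f_\tau^2\Big|\le3(\rho/\rho_0)^{2k}=\gamma .
\end{equation}

\paragraph{One query.}
Fix a query $\psi$ and let $p_0=\E_Q\psi$. Replacing $\psi$ by $1-\psi$ if needed, assume $p_0\le\frac12$. Let $B$ be the set of $v$ with $\E_{P_v}\psi-p_0>\sqrt{2\gamma p_0}$. If $B$ is nonempty, then Cauchy--Schwarz, \eqref{eq:diag} and~\eqref{eq:off} give
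\[
\sqrt{2\gamma p_0}<\E_Q\Big[\psi\cdot\frac1{|B|}\sum_{v\in B}(L_v-1)\Big]\le\sqrt{p_0}\,\sqrt{\gamma+e^{3kd}/|B|}.
\]
So $|B|\le e^{3kd}/\gamma\le e^{3kd}n^k\le e^{u/4}$. The same bound holds for negative deviations.

For every remaining $v$, let $p$ be the mean of $\psi$ under $\wt P_v$, and let $t=|p-p_0|$. Lemma~\ref{lem:cheap} gives $t\le\sqrt{2\gamma p_0}+\gamma$, and in particular $p\le\frac34$. Using $p_0\le p+t$ and $\sqrt{2\gamma t}\le t/2+\gamma$, we get
\[
t\le\sqrt{8\gamma p}+4\gamma\le\max\big\{128\gamma,\ \sqrt{128\gamma\,p(1-p)}\big\}.
\]
Thus $p_0$ is a valid answer of $\mathrm{VSTAT}(1/(128\gamma))$ for all but $2e^{u/4}$ choices of $v$.

\paragraph{Many queries.}
The oracle answers $\E_Q\psi$ whenever that is valid, and gives the exact mean otherwise. Fix the random coins of the algorithm, and consider the run in which every answer is $\E_Q\psi$. This is the actual run for all but $2e^{3u/4}$ choices of $v$, and it outputs a single vector. The success probability is therefore at most $(1+2e^{3u/4})/\lfloor e^u\rfloor=O(e^{-u/4})$.\qed

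\section{Statistical Upper Bounds}

We prove Theorem~\ref{thm:stat}. Take $\bar\ell=\ell$, and let $\calT$ be the compact set of \emph{all} $T$ with $\norm T_{2\to2}\le1$ and $\ell(WT)\le b|W|$ for every $W$. The estimator minimizes $\Psi$ over $T\in\calT$ and $W$, and outputs $YTT^\top Y^\top$. By Proposition~\ref{prop:det}, its error is at most $5b\delta$ whenever $P\in\calT$. By~\eqref{eq:sv} and Fact~\ref{fact:ell}(a),
\begin{equation}\label{eq:PG}
\ell(WP)\le\sqrt{2/m}\;\ell(WG^\top).
\end{equation}
It remains to bound the right side uniformly in $W$.

\paragraph{General norms.}
We use Pisier's bound on the $K$-convexity constant~\cite[Theorem 2.5 and Lemma 3.10]{Pis}. It states that for every norm on $\R^n$ there is $K\le C\log n$ such that
\[
\ell(B)\le K\max\{\iprod{B,M}:\ell_*(M)\le1\}\qquad\text{for all }B\in\R^{n\times n}.
\]
Let $f(M)=(\sum_j\norm{Mg_j}_*^2)^{1/2}$, which is a seminorm in $M$. For fixed $M$ with $\ell_*(M)\le1$, it is a $1$-Lipschitz function of $G$ with mean at most $\sqrt m$. So $f(M)\le2\sqrt m$ except with probability $e^{-m/2}$.

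The unit ball of $\ell_*$ has a $\frac12$-net of size at most $5^{n^2}$. For $m\ge Cn^2$, a union bound shows that with probability $0.999$ we have $f\le2\sqrt m$ on the net, and hence $f\le4\sqrt m$ on the ball. Since
\[
\iprod{WG^\top,M}=\sum_j\iprod{W_j,Mg_j}\le|W|\,f(M),
\]
we get $\ell(WG^\top)\le4K\sqrt m\,|W|$. By~\eqref{eq:PG}, $P\in\calT$ for $b=6K$.

\paragraph{$\ell_q$ norms with $1<q\le2$.}
Chevet's inequality~\cite[Section 8.7]{Ver} states that for a bounded set $\mathcal Z\subseteq\R^m$,
\[
\E\sup_{z\in\mathcal Z}\norm{Gz}_2\le C\Big(\E\sup_{z\in\mathcal Z}\iprod{g,z}+\sqrt n\,\sup_{z\in\mathcal Z}\norm z_2\Big).
\]
Apply it to $\mathcal Z=\{z:\sqrt{q^*}\,m^{1/q^*}\norm z_q+\sqrt n\norm z_2\le1\}$. Since $\E\norm g_{q^*}\le\sqrt{q^*}\,m^{1/q^*}$, the right side is $O(1)$. By Markov's inequality, with probability $0.999$,
\[
\norm{Gz}_2\le C\big(\sqrt{q^*}\,m^{1/q^*}\norm z_q+\sqrt n\norm z_2\big)\qquad\text{for all }z\in\R^m .
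\]
Apply this to each row of $W$, and take the $\ell_q$ norm over the rows. We have $(\sum_{i,j}|W_{ij}|^q)^{1/q}\le m^{1/q-1/2}|W|$ and $[W]\le n^{1/q-1/2}\norm W_F\le n^{1/q-1/2}|W|$. Hence
\[
\ell(WG^\top)\le[WG^\top]\le C\big(\sqrt{q^*m}+n^{1/q}\big)|W| .
\]
For $m\ge Cn^{2/q}$, \eqref{eq:PG} now gives $P\in\calT$ with $b=O(\sqrt{q^*})$.\qed

\end{document}
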